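\documentclass{amsart}
\usepackage[margin=1in]{geometry}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage[authoryear,round]{natbib}
\usepackage[colorlinks,citecolor=blue,linkcolor=red]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\EE}{\mathbb E}
\newcommand{\bs}{\boldsymbol}
\newcommand{\mc}{\mathcal}
\newcommand{\diff}{\,\mathrm d}
\DeclareMathOperator*{\argmax}{argmax}
\DeclareMathOperator{\proj}{proj}

\title[A Short Existence Proof for SE-OB]{A Short Existence Proof for the\\ Statistical Equilibrium of Optimistic Beliefs}
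\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We study the Statistical Equilibrium of Optimistic Beliefs (SE-OB) of Gui and Ta\c{s}kesen, in which each player adopts the most favorable law of payoff shocks in a belief set and then responds to the shocks drawn from it. We give a short proof of their existence theorem. A belief and a choice rule matter only through $N+1$ numbers: the probabilities of the $N$ actions and the mean shock of the chosen action. The attainable vectors form a compact convex set, on which the two steps of a player's response become one linear maximization. Brouwer's theorem then gives an equilibrium. The proof needs no continuity property of any correspondence, and it weakens the original moment condition to uniform integrability. The same reduction proves their characterization of SE-OB under marginal belief sets, with no continuity or strict monotonicity of the marginals.
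\end{abstract}
\maketitle

\section{Introduction}

We study the existence of equilibrium in finite games whose players are optimistic about the law of their payoff shocks. In the model of \citet{gui2025}, a player responds to her opponents in two steps. She first picks a law from her belief set that makes the expected largest perturbed payoff as high as possible. She then draws shocks from this law and takes an action with the largest perturbed payoff. A profile that reproduces itself in this way is a \textit{Statistical Equilibrium of Optimistic Beliefs (SE-OB)}.

The main theorem of that paper, Theorem~4.4, states that an SE-OB exists when the belief sets are nonempty, convex and weakly compact and have a bounded moment of some order above one. Its proof treats the two steps separately. Both are set-valued, because the optimistic law need not be unique and ties between actions may have positive probability. Five lemmas establish the regularity of the two correspondences and of their composition, after which Kakutani's theorem applies.

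Our approach is to merge the two steps, which maximize the same quantity. Let the player choose the \textit{joint law} of the shock vector $\bs\xi$ and her action $a$, subject only to the law of $\bs\xi$ lying in her belief set. Against a baseline payoff vector $\bs u$ she earns
\[
\EE[u_a+\xi_a]=\langle\bs u,\bs p\rangle+c,
\qquad\text{where $\bs p$ is the law of $a$ and $c=\EE[\xi_a]$.}
\]
Her opponents care only about $\bs p$, and she cares only about $(\bs p,c)$. If we take this pair as her strategy, the game becomes finite-dimensional, and each payoff is linear in the player's own strategy.

This paper makes two contributions.
\begin{enumerate}[label=(\roman*),leftmargin=*]
\item We prove the existence theorem, under a weaker hypothesis, from one inequality, one compactness argument and one application of Brouwer's theorem (Theorem~\ref{thm:existence}).
\item We derive from the same inequality the other structural theorem of \citet{gui2025}, their Theorem~4.9, which identifies SE-OB under marginal belief sets with Nash equilibrium of a regularized game. Our version allows arbitrary integrable marginals (Theorem~\ref{thm:marginal}).
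\end{enumerate}
Neither proof invokes a result of \citet{gui2025} or of discrete choice theory.

\medskip
\noindent\textbf{Paper organization.}
Section~\ref{sec:lit} credits earlier work and compares the proofs. Section~\ref{sec:setup} recalls the model, Section~\ref{sec:results} states the results, and Section~\ref{sec:conclusion} comments on their scope. The complete proofs are in Appendix~\ref{app:proofs}.

\section{Literature Review}\label{sec:lit}

The only earlier proof of the existence theorem that we know is that of \citet[Appendix~A.1]{gui2025}. It shows that the choice correspondence has a closed graph, by taking weak limits of measures on $\R^N\times\Delta_N$ and disintegrating them. It proves joint continuity of the optimistic objective and applies Berge's maximum theorem to the optimal beliefs. Finally, it shows that the composed correspondence has convex values and a closed graph. We keep two of its ingredients, tightness of joint laws and truncation of the shocks, and use them to show that one fixed set is compact. The closed-graph arguments, Berge's theorem and the convexity argument for the composition are no longer needed, and we never pass to a limit in the payoff vector.

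Treating a joint law of private information and action as a strategy is the idea behind the \textit{distributional strategies} of \citet{milgrom1985}, and it is the closest antecedent of our method. There the law of the private information is fixed. Couplings of shocks and choices, again for a fixed shock law, also underlie the optimal transport view of random utility in \citet{galichon2022} and \citet{chiong2016}. Our observation is that letting this law range over the belief set captures optimism exactly, and that only $N+1$ moments of the coupling need to be kept. The final fixed-point step is the textbook projection proof of the theorem of \citet{hartman1966} on variational inequalities; see \citet[Chapter~I]{kinderlehrer1980}.

For a single decision maker, optimistic selection of the shock law is the semi-parametric choice model of \citet{natarajan2009}. \citet{feng2015} show by convex duality that its value function is that of a regularized problem on the simplex, and they identify the choice probabilities with its gradient when it is differentiable. \citet{sorensen2020} use convex analysis to treat one arbitrary shock law. These works suggest another route to existence, namely applying Kakutani's theorem to the subdifferentials of the value functions. That route must still recover a belief and a tie-breaking rule from a subgradient, which calls for subdifferential formulas for a supremum and for an integral. In our proof each strategy comes from a belief and a rule by construction.

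The quantile formula for fixed marginals is due to \citet{natarajan2009}. See \citet{meilijson1979} for earlier bounds, \citet{chen2022} for generalizations, and \citet{ahipasaoglu2016} for its use in traffic equilibrium. \citet{gui2025} quote this formula and combine it with Danskin's theorem. We reprove the part we need with two classical devices: the threshold bound for tail expectations \citep{rockafellar2002} and a coupling with disjoint upper tails \citep{lai1976}.

\paragraph{Notation}
Let $[N]=\{1,\dots,N\}$, and let $\Delta_N$ be the probability simplex with vertices $\bs e_1,\dots,\bs e_N$. We put $z^+=\max\{z,0\}$ and $\|\bs\xi\|_\infty=\max_i|\xi_i|$. The set of Borel probability measures on $\R^N$ with a finite first moment is $\mc P_1(\R^N)$. Sets of probability measures carry the weak topology, generated by the integrals of bounded continuous functions.

\section{Problem Setup}\label{sec:setup}

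There are $M$ players, each with action set $[N]$. For a mixed profile $\bs P=(\bs p_1,\dots,\bs p_M)\in(\Delta_N)^M$, the vector $U_j(\bs P_{-j})\in\R^N$ lists the expected payoffs of player $j$'s actions when her opponents randomize independently according to $\bs P_{-j}$. The map $U_j$ is polynomial, hence continuous. Player $j$ has a belief set $\mc B_j\subseteq\mc P_1(\R^N)$.

For $\mu\in\mc P_1(\R^N)$ and $\bs u\in\R^N$, let
\[
\Phi(\mu,\bs u)=\int\max_{i\in[N]}(u_i+\xi_i)\,\mu(\mathrm d\bs\xi).
\]
A \textit{rule} is a Borel map $\alpha:\R^N\to\Delta_N$. We call it \textit{greedy} for $(\mu,\bs u)$ if $\alpha(\bs\xi)$ is supported on $\argmax_i(u_i+\xi_i)$ for $\mu$-almost every $\bs\xi$. The choice probabilities generated by $\mu$ are
\[
T(\mu;\bs u)=\Big\{\int\alpha\diff\mu\ :\ \alpha\text{ is greedy for }(\mu,\bs u)\Big\}.
\]

\begin{definition}[SE-OB; \citealp{gui2025}]\label{def:seob}
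A vector $\bs p\in\Delta_N$ is an \textit{optimistic response} to $\bs u$ under a belief set $\mc B$ if $\bs p\in T(\mu;\bs u)$ for some maximizer $\mu$ of $\Phi(\cdot,\bs u)$ over $\mc B$. A profile $\bs P$ is an \textit{SE-OB} if, for every $j\in[M]$, $\bs p_j$ is an optimistic response to $U_j(\bs P_{-j})$ under $\mc B_j$.
\end{definition}

\section{Optimistic Beliefs as Linear Maximization}\label{sec:results}

A \textit{plan} for a belief set $\mc B$ is the law $\pi$ of a pair $(\bs\xi,a)\in\R^N\times[N]$ such that the law of $\bs\xi$ belongs to $\mc B$. The action $a$ need not be optimal in any sense. We write $\Pi(\mc B)$ for the set of plans and define
\[
m(\pi)=\big(\EE_\pi[\bs e_a],\ \EE_\pi[\xi_a]\big),
\qquad
K(\mc B)=\{m(\pi):\pi\in\Pi(\mc B)\}\subseteq\Delta_N\times\R .
\]
The set $K(\mc B)$ does not depend on the payoffs, and it determines all optimistic responses.

\begin{proposition}\label{prop:linear}
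Let $\mc B\subseteq\mc P_1(\R^N)$ and $\bs u\in\R^N$. Then $\bs p$ is an optimistic response to $\bs u$ under $\mc B$ if and only if, for some $c\in\R$, the point $(\bs p,c)$ maximizes the linear function $\langle(\bs u,1),\cdot\,\rangle$ over $K(\mc B)$.
\end{proposition}

\subsection{Existence of SE-OB}\label{sec:existence}

The following conditions make each $K(\mc B_j)$ compact and convex.

\begin{assumption}\label{ass:beliefs}
Every $\mc B_j$ is nonempty, convex, weakly compact and uniformly integrable, the last meaning that
\[
\tau_j(L)=\sup_{\mu\in\mc B_j}\int(\|\bs\xi\|_\infty-L)^+\,\mu(\mathrm d\bs\xi)\longrightarrow0
\qquad\text{as }L\to\infty .
\]
\end{assumption}

In place of uniform integrability, \citet[Assumption~4.3]{gui2025} require that $C_j=\sup_{\mu\in\mc B_j}\int\|\bs\xi\|_\infty^{1+\varepsilon_j}\diff\mu$ be finite for some $\varepsilon_j>0$. Since $(z-L)^+\le L^{-\varepsilon_j}z^{1+\varepsilon_j}$ for $z\ge0$ and $L>0$, their condition gives $\tau_j(L)\le C_jL^{-\varepsilon_j}\to0$. The next result therefore contains their Theorem~4.4.

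\begin{theorem}[Existence of SE-OB]\label{thm:existence}
If Assumption~\ref{ass:beliefs} holds, then the game has an SE-OB.
\end{theorem}

\begin{remark}
A bound on first moments cannot replace uniform integrability. Take $M=N=1$ and $\mc B_1=\{\mu:\int(|\xi|+|\xi|^{1/2})\diff\mu\le1\}$. This set is convex, tight and weakly closed, hence weakly compact. Every member has mean less than $1$. The member with mass $1/(n+\sqrt n)$ at $n$ and the rest at $0$ has mean tending to $1$ as $n\to\infty$. So no belief maximizes $\Phi$, and there is no SE-OB.
\end{remark}

\subsection{SE-OB with Marginal Belief Sets}\label{sec:marginal}

Let $F=(F_1,\dots,F_N)$ be distribution functions with finite first moments, and let $F_i^{-1}(t)=\inf\{s:F_i(s)\ge t\}$ for $t\in(0,1)$. The \textit{marginal belief set} $\mc B(F)$ consists of all laws on $\R^N$ with these marginals. Its regularizer is
\[
R_F(\bs p)=\sum_{i=1}^N\int_{1-p_i}^1F_i^{-1}(t)\diff t,\qquad\bs p\in\Delta_N .
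\]
We show that the graph of $R_F$ is the upper boundary of $K(\mc B(F))$. Proposition~\ref{prop:linear} then gives the following result.

\begin{theorem}\label{thm:marginal}
Suppose that $\mc B_j=\mc B(F^j)$ for each $j\in[M]$, where $F^j$ is an $N$-tuple of distribution functions with finite first moments. Then the SE-OB profiles are exactly the Nash equilibria of the game with strategy sets $\Delta_N$ and payoffs
\[
\bar u_j(\bs p_j;\bs P_{-j})=\langle U_j(\bs P_{-j}),\bs p_j\rangle+R_{F^j}(\bs p_j).
\]
\end{theorem}

\begin{corollary}\label{cor:marginal}
In the setting of Theorem~\ref{thm:marginal}, Assumption~\ref{ass:beliefs} holds and an SE-OB exists.
\end{corollary}

Theorem~4.9 and Corollary~4.10 of \citet{gui2025} are the case in which each distribution function is continuous, and strictly increasing where its value lies in $(0,1)$. There the corollary needs a separate fixed-point theorem, since a marginal may have no moment of order above one. Here it is an instance of Theorem~\ref{thm:existence}.

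\section{Concluding Remarks and Limitations}\label{sec:conclusion}

An optimistic player maximizes a linear function over a fixed subset of $\R^{N+1}$. Existence of SE-OB follows because this set is compact and convex, and the regularized game describes its upper boundary when the marginals are fixed. Ties between actions and multiple optimal beliefs need no separate treatment. The proofs use only the continuity of the maps $U_j$, so they also cover payoffs that are not multilinear in the opponents' strategies.

\medskip
\noindent\textbf{Limitations and directions.}
The existence proof is not constructive. For $\mc B_j=\{\delta_{\bs0}\}$ the theorem is Nash's theorem, so a fixed-point step is to be expected. We have not revisited the results of \citet{gui2025} on identification, falsifiability or learning. Explicit descriptions of $K(\mc B)$ for other belief sets would give further analogues of Theorem~\ref{thm:marginal}.

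\begin{thebibliography}{99}

\bibitem[Ahipa\c{s}ao\u{g}lu et~al.(2016)]{ahipasaoglu2016}
S.~D. Ahipa\c{s}ao\u{g}lu, U.~Ar{\i}kan, and K.~Natarajan.
On the flexibility of using marginal distribution choice models in traffic equilibrium.
\emph{Transportation Research Part B}, 91:130--158, 2016.

\bibitem[Billingsley(1999)]{billingsley1999}
P.~Billingsley.
\emph{Convergence of Probability Measures}. Wiley, second edition, 1999.

\bibitem[Chen et~al.(2022)]{chen2022}
L.~Chen, W.~Ma, K.~Natarajan, D.~Simchi-Levi, and Z.~Yan.
Distributionally robust linear and discrete optimization with marginals.
\emph{Operations Research}, 70(3), 2022.

\bibitem[Chiong et~al.(2016)]{chiong2016}
K.~X. Chiong, A.~Galichon, and M.~Shum.
Duality in dynamic discrete-choice models.
\emph{Quantitative Economics}, 7(1):83--115, 2016.

\bibitem[Feng et~al.(2015)]{feng2015}
G.~Feng, X.~Li, and Z.~Wang.
Analysis of discrete choice models: A welfare-based framework.
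arXiv:1503.01854, 2015.

\bibitem[Galichon and Salani\'e(2022)]{galichon2022}
A.~Galichon and B.~Salani\'e.
Cupid's invisible hand: Social surplus and identification in matching models.
\emph{Review of Economic Studies}, 89(5):2600--2629, 2022.

\bibitem[Gui and Ta\c{s}kesen(2025)]{gui2025}
Y.~Gui and B.~Ta\c{s}kesen.
Statistical equilibrium of optimistic beliefs.
arXiv:2502.09569, 2025.

\bibitem[Hartman and Stampacchia(1966)]{hartman1966}
P.~Hartman and G.~Stampacchia.
On some non-linear elliptic differential-functional equations.
\emph{Acta Mathematica}, 115:271--310, 1966.

\bibitem[Kinderlehrer and Stampacchia(1980)]{kinderlehrer1980}
D.~Kinderlehrer and G.~Stampacchia.
\emph{An Introduction to Variational Inequalities and Their Applications}. Academic Press, 1980.

\bibitem[Lai and Robbins(1976)]{lai1976}
T.~L. Lai and H.~Robbins.
Maximally dependent random variables.
\emph{Proceedings of the National Academy of Sciences}, 73(2):286--288, 1976.

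\bibitem[Meilijson and N\'adas(1979)]{meilijson1979}
I.~Meilijson and A.~N\'adas.
Convex majorization with an application to the length of critical paths.
\emph{Journal of Applied Probability}, 16(3):671--677, 1979.

\bibitem[Milgrom and Weber(1985)]{milgrom1985}
P.~R. Milgrom and R.~J. Weber.
Distributional strategies for games with incomplete information.
\emph{Mathematics of Operations Research}, 10(4):619--632, 1985.

\bibitem[Natarajan et~al.(2009)]{natarajan2009}
K.~Natarajan, M.~Song, and C.-P. Teo.
Persistency model and its applications in choice modeling.
\emph{Management Science}, 55(3):453--469, 2009.

\bibitem[Rockafellar and Uryasev(2002)]{rockafellar2002}
R.~T. Rockafellar and S.~Uryasev.
Conditional value-at-risk for general loss distributions.
\emph{Journal of Banking \& Finance}, 26(7):1443--1471, 2002.

\bibitem[S{\o}rensen and Fosgerau(2020)]{sorensen2020}
J.~R.-V. S{\o}rensen and M.~Fosgerau.
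How McFadden met Rockafellar and learnt to do more with less.
Discussion Paper 20-01, Department of Economics, University of Copenhagen, 2020.

\end{thebibliography}

\appendix

\section{Proofs of the results in Section~\ref{sec:results}}\label{app:proofs}

Besides elementary measure theory, we use three textbook facts. See \citet[Section~5]{billingsley1999} for the first and \citet[Chapter~I]{kinderlehrer1980} for the others.
\begin{itemize}[leftmargin=5mm]
\item \textit{Prokhorov's theorem.} A set of Borel probability measures on a complete separable metric space is weakly compact if and only if it is weakly closed and tight.
\item \textit{Projection.} If $K\subseteq\R^d$ is nonempty, compact and convex, then the nearest-point map $\proj_K$ is continuous, and $\langle\bs z-\proj_K\bs z,\ \bs y-\proj_K\bs z\rangle\le0$ for all $\bs z\in\R^d$ and $\bs y\in K$.
\item \textit{Brouwer's theorem.} Every continuous map from such a set $K$ to itself has a fixed point.
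\end{itemize}

\subsection{Proof of Proposition~\ref{prop:linear}}

A belief $\mu\in\mc B$ and a rule $\alpha$ define the plan $\pi(\mathrm d\bs\xi\times\{i\})=\alpha_i(\bs\xi)\,\mu(\mathrm d\bs\xi)$. Every plan arises in this way, with $\mu$ the law of $\bs\xi$ and $\alpha_i(\bs\xi)=\pi(a=i\mid\bs\xi)$. If $(\bs p,c)=m(\pi)$, then $\bs p=\int\alpha\diff\mu$ and
\[
\langle\bs u,\bs p\rangle+c=\int\sum_{i=1}^N\alpha_i(\bs\xi)(u_i+\xi_i)\,\mu(\mathrm d\bs\xi)\ \le\ \Phi(\mu,\bs u),
\]
with equality if and only if $\alpha$ is greedy for $(\mu,\bs u)$. Every $\mu$ has a greedy rule: choose the smallest maximizing index. Hence $(\mu,\alpha)$ maximizes the left-hand side if and only if $\alpha$ is greedy and $\mu$ maximizes $\Phi(\cdot,\bs u)$ over $\mc B$. By Definition~\ref{def:seob}, the vectors $\int\alpha\diff\mu$ given by such pairs are exactly the optimistic responses. \qed

\subsection{Proofs of the results in Section~\ref{sec:existence}}

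\begin{lemma}\label{lem:compact}
Under Assumption~\ref{ass:beliefs}, each $K_j=K(\mc B_j)$ is nonempty, convex and compact.
\end{lemma}

\begin{proof}
The set $\Pi(\mc B_j)$ is the preimage of $\mc B_j$ under the first-marginal map, which is onto, affine and continuous. It is therefore nonempty, convex and closed. It is tight because $\mc B_j$ is tight and $[N]$ is finite, so it is compact by Prokhorov's theorem.

Since $m$ is affine, it remains to show that $m$ is continuous on $\Pi(\mc B_j)$. Define $m_L$ like $m$, but with $\xi_a$ clipped to $[-L,L]$. Then $m_L$ is continuous, being the integral of a bounded continuous function. Clipping changes $\xi_a$ by at most $(\|\bs\xi\|_\infty-L)^+$, so $\|m-m_L\|_\infty\le\tau_j(L)$ throughout $\Pi(\mc B_j)$. Thus $m$ is a uniform limit of continuous maps.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:existence}]
Write a point of $K=K_1\times\dots\times K_M$ as $\bs x=(\bs x_1,\dots,\bs x_M)$ with $\bs x_j=(\bs p_j,c_j)$, and let $\bs P=(\bs p_1,\dots,\bs p_M)$. Define a continuous map $f:K\to K$ by
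\[
f_j(\bs x)=\proj_{K_j}\big(\bs x_j+(U_j(\bs P_{-j}),1)\big),\qquad j\in[M].
\]
By Lemma~\ref{lem:compact} and Brouwer's theorem, $f$ has a fixed point $\bs x$. At this point the projection inequality reads
\[
\big\langle(U_j(\bs P_{-j}),1),\ \bs y-\bs x_j\big\rangle\le0\qquad\text{for all }\bs y\in K_j,\ j\in[M].
\]
By Proposition~\ref{prop:linear}, each $\bs p_j$ is an optimistic response to $U_j(\bs P_{-j})$. Hence $\bs P$ is an SE-OB.
\end{proof}

\subsection{Proofs of the results in Section~\ref{sec:marginal}}

Recall that $F_i^{-1}$ is nondecreasing and maps the uniform law on $(0,1)$ to the law with distribution function $F_i$.

\begin{lemma}\label{lem:top}
For every $\bs p\in\Delta_N$, we have $\max\{c:(\bs p,c)\in K(\mc B(F))\}=R_F(\bs p)$.
\end{lemma}

\begin{proof}
\textit{(Upper bound)} Consider a plan under which $a$ has law $\bs p$. Since $c=\sum_i\EE[\xi_i\mathbf 1_{\{a=i\}}]$, it suffices to show that
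\begin{equation}\label{eq:tail}
\EE[\xi_i\mathbf 1_{\{a=i\}}]\le\int_{1-p_i}^1F_i^{-1}(t)\diff t\qquad\text{for each }i\in[N].
\end{equation}
If $p_i\in\{0,1\}$, the two sides are equal. Otherwise, put $z=F_i^{-1}(1-p_i)$. Then
\[
\EE[(\xi_i-z)\mathbf 1_{\{a=i\}}]\le\EE[(\xi_i-z)^+]=\int_{1-p_i}^1\big(F_i^{-1}(t)-z\big)\diff t,
\]
and adding $p_iz$ gives \eqref{eq:tail}.

\noindent\textit{(Attainment)} Let $V$ be uniform on $[0,1)$, and put $s_0=0$ and $s_i=p_1+\dots+p_i$. Set $a=i$ when $s_{i-1}\le V<s_i$, so that $a$ has law $\bs p$. Let $V_i$ be the fractional part of $V-s_i$, and set $\xi_i=F_i^{-1}(V_i)$, which is defined almost surely. Each $V_i$ is uniform, so the law of $(\bs\xi,a)$ is a plan for $\mc B(F)$. Moreover, $a=i$ exactly when $V_i\ge1-p_i$. Hence \eqref{eq:tail} holds with equality for every $i$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:marginal}]
By Lemma~\ref{lem:top}, a point $(\bs p,c)$ maximizes $\langle(\bs u,1),\cdot\,\rangle$ over $K(\mc B(F))$ if and only if $c=R_F(\bs p)$ and $\bs p$ maximizes $\langle\bs u,\cdot\,\rangle+R_F$ over $\Delta_N$. Take $F=F^j$ and $\bs u=U_j(\bs P_{-j})$. Proposition~\ref{prop:linear} then shows that the optimistic responses of player $j$ are exactly the maximizers of $\bar u_j(\,\cdot\,;\bs P_{-j})$. The two sets of equilibria therefore coincide.
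\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:marginal}]
The set $\mc B(F)$ contains the product law. It is convex and weakly closed because the marginal maps are affine and continuous. For $L\ge0$ and $\mu\in\mc B(F)$,
\[
\int(\|\bs\xi\|_\infty-L)^+\,\mu(\mathrm d\bs\xi)\le\sum_{i=1}^N\int(|s|-L)^+\diff F_i(s).
\]
The right-hand side does not depend on $\mu$. It is finite at $L=0$, which gives tightness by Markov's inequality and hence compactness. It tends to $0$ as $L\to\infty$, which gives uniform integrability. Theorem~\ref{thm:existence} now applies.
\end{proof}

\end{document}
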